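# What Is Free in Federated Learning: A Tight Hierarchy for Multi-Step Inertial Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step inertial momentum has been proposed as a free remedy for client drift. Clients keep no private state, upload one vector per round, and correct their local work using only the last $J+1$ global models. We study what such methods can achieve. Let the client losses be $\mu$-strongly convex with condition number $\kappa$ and Hessian dissimilarity $\delta$, put $\chi=1+\delta/\mu$, and allow arbitrary gradient heterogeneity. We prove that every smooth time-invariant protocol of this kind that converges to the true optimum needs $\Omega(\kappa^{1/(J+1)}+\sqrt\chi)$ rounds per constant-factor error reduction. We then give a model-averaging algorithm, FedNIM, that needs $O(\kappa^{1/(J+1)}+\chi^2)$ rounds for each fixed $J\ge2$, on general non-quadratic losses. Two inertial steps are therefore necessary, and for similar clients sufficient, for local computation to beat Nesterov's method. A second variant attains the optimal rate $\sqrt\chi$ up to a subpolynomial factor. We also determine the optimal trade-off between speed and local consistency for similar clients.

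## I. Introduction

Federated learning saves communication by letting clients compute between rounds [2]. On heterogeneous data this computation pulls the average away from the optimum. The known exact remedies spend a further resource: private control variates, a second uploaded vector, or a separate round for collecting gradients [3], [11], [16].

Liu *et al.* [1] proposed FedMIM to avoid these costs. Every round is the same, the server only averages, and clients extract their corrections from the recent global models. They argue that using several past increments makes the local models more consistent, and their experiments favor two increments over one. Their bounds, however, do not improve with the number $J$ of increments. Three questions remain:

1. Can such a method reach the true optimum and still gain from local computation?
2. Does each further inertial step help?
3. How much local consistency can be had at a given speed?

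To our knowledge, no exact method in this class was known to beat the $\sqrt\kappa$ rate of Nesterov's method, which uses one gradient per round.

We show that the answers are governed by the exponent $1/(J+1)$. The obstruction is that exactness forces a client to take a plain gradient step whenever the global model is at rest. Local computation can therefore act only on the *motion* of the global model. Algorithm 1 uses this motion through nested inertial extrapolations, each adapted to the client's own curvature.

> **Algorithm 1: Federated Nested Inertial Momentum (FedNIM)**
>
> **Input:** $n=J\ge2$, rate parameter $s$, ratio $q\ge2$, history $x_0,\dots,x_{-J}$.
> Put $\gamma=\mu/s^2$, $\gamma_k=\gamma q^{k-1}$, $c_1=\gamma$, and $c_k=\gamma_k-\gamma_{k-1}$ for $k\ge2$.
>
> **In round $t$, each active client $i$:**
> 1. sets $u^n_{i,j}=x_j$ for $t-n\le j\le t$;
> 2. for $k=n-1,\dots,1$ and $t-k\le j\le t$, lets $u^k_{i,j}$ be the solution $u$ of
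> $$\nabla f_i(u)-\nabla f_i(x_{j-1})+\gamma_ku=\gamma_nx_j-\textstyle\sum_{l>k}c_lu^l_{i,j-1};$$
> 3. uploads
> $$x^+_{i,t}=\gamma_n^{-1}\Big[\textstyle\sum_{l=1}^nc_lu^l_{i,t}+\frac{\gamma}{1+2s}(u^1_{i,t}-u^1_{i,t-1})-\nabla f_i(x_t)\Big].$$
>
> **The server** sets $x_{t+1}$ to the average of the uploads.

**Contribution.**

- We prove the lower bound $\Omega(\kappa^{1/(J+1)}+\sqrt\chi)$, allowing unlimited local computation and any smooth server update. With $J\le1$, local computation cannot improve the order of the gradient or Nesterov rate, however small $\delta>0$ is.
- We match this bound for every fixed $J$ when $\chi\le\kappa^{1/(2J+2)}$. The complexities form the strict hierarchy $\kappa,\kappa^{1/2},\kappa^{1/3},\dots$, and plain averaging is an optimal server. At contraction factor $\rho$, the optimal local inconsistency scales as $(1-\rho)^{2J+2}$.
- For all $\chi$ and each fixed $J\ge3$, we obtain $O(\sqrt\chi\,(\kappa/\chi)^{1/(J-1)})$ rounds. We also cover finitely many local gradient steps and, for FedNIM, partial participation.

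## II. Related Work

**Client drift and biased fixed points.** Pathak and Wainwright [7] show that FedAvg and FedProx [6] have incorrect fixed points. Charles and Konečný [8] describe a trade-off between conditioning and bias for local update methods on quadratics, and Wang [9] evaluates this bias further. Sun and Tao [10] discuss how client-dependent scaling biases an average. Our results show that sufficient memory removes the bias while retaining a gain in conditioning.

**Drift correction and similarity.** SCAFFOLD [3], [15], Mime [16] and DANE [11] exploit Hessian similarity. Arjevani and Shamir [12] prove a $\sqrt{\delta/\mu}$ lower bound for span-type algorithms, and Kovalev *et al.* [13] and Jiang *et al.* [14] attain that rate. These algorithms use client state, extra vectors, or rounds of different types. We do not improve their round counts. We determine how closely they can be approached with none of those resources.

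**Momentum and multi-step methods.** FedCM [4] uses one global increment. Cheng *et al.* [5] show that it attains the minibatch rate without bounded heterogeneity. FedMIM [1] uses a multi-step extrapolation of the type studied by Liang *et al.* [17].

The closest theory is that of Arjevani, Shalev-Shwartz and Shamir [18]. They prove a $\kappa^{1/p}$ lower bound for centralized $p$-step linear iterations by evaluating the characteristic polynomial at $1$. They *assume* a scalar or diagonal inversion matrix, and they attain the bound on a known quadratic by spectral precomputation.

We borrow their evaluation at $1$. In our setting the restriction on the inversion matrix is *derived* from heterogeneity, by an argument akin to Osband's principle [19]. Our upper bounds hold for non-quadratic losses whose average no client knows. Their proofs draw on accelerated proximal points [20], geometric sequences of regularizers [21], inexact oracles [22] and weighted small-gain estimates [23].

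## III. FedNIM: Federated Nested Inertial Momentum

### A. Problem Setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, with minimizer $x_*$. A **protocol with memory $J$** has a public state $w_t\in\mathbb R^{(J+1)d}$ and iterates
$$w_{t+1}=\Phi\big(w_t,\ \operatorname{avg}_iM(f_i,w_t)\big),\qquad x_t=\pi(w_t),\tag{1}$$
where each message $M(f_i,w_t)$ lies in $\mathbb R^d$. The maps may depend on $d,\mu,L,\delta$, but not on $t$, $i$ or $N$.

We require $\Phi$ and $\pi$ to be $C^1$. Regularity of $M$ is required only on the losses
$$f_{\lambda,b}(x)=\tfrac\lambda2\|x\|^2+\langle b,x\rangle .$$
On these, $M$ and its partial derivatives in $(b,w)$ must be continuous in $(\lambda,b,w)$.

An **inertial rule** is the special case in which $w_t=(x_t,\dots,x_{t-J})$, the messages are local models $x^+_{i,t}$, and $x_{t+1}$ is their average. With full gradients and constant step sizes, FedAvg and FedProx ($J=0$), FedCM ($J=1$) and FedMIM are inertial rules. Following [1], the **local inconsistency** is $\operatorname{avg}_i\|x^+_{i,t}-x_{t+1}\|^2$. As in [1], clients may cache the public models. A client that has not cached them must be sent them.

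**Notations.** We write $\operatorname{avg}_i$ for the mean over all $N$ clients, $\Delta a_t=a_t-a_{t-1}$, and $e_i=\nabla f_i-\nabla f$. The heterogeneity $G$ is defined by $G^2=\operatorname{avg}_i\|\nabla f_i(x_*)\|^2$. The letter $C$ denotes universal constants, and $\theta>0$ is a sufficiently small universal constant.

### B. FedNIM Algorithm

Both of our algorithms use one construction. Fix $n\ge2$, $q\ge2$ and $\gamma>0$, and define $\gamma_k,c_k$ from them as in Algorithm 1. Given public sequences $(y_t),(u_t)$ and a smooth convex loss $\phi$, define the **table** of $\phi$ by $u^n_t=u_t$ and, for $k=n-1,\dots,1$,
$$\nabla\phi(y_t+u^k_t)-\nabla\phi(y_t+u_{t-1})+\gamma_ku^k_t=\gamma_nu_t-\sum_{l=k+1}^nc_lu^l_{t-1}.\tag{2}$$
Each equation is a strongly convex proximal problem, so it has a unique solution. The entry $u^k_t$ depends only on $u_t,\dots,u_{t-n+k}$ and $y_t,\dots,y_{t-n+k+1}$. Client $i$ can therefore rebuild the needed entries $u^k_{i,t}$ of the table of $f_i$ in every round, by solving at most $J^2$ such problems.

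**FedNIM** takes $n=J$, $y_t=0$, $u_t=x_t$, and uploads
$$x^+_{i,t}=u^+_{i,t}:=\frac1{\gamma_n}\Big[\sum_{l=1}^nc_lu^l_{i,t}+\frac{\gamma}{1+2s}\Delta u^1_{i,t}-\nabla f_i(x_t)\Big].\tag{3}$$

To see the mechanism, suppose that all clients have Hessian $\lambda I$ with $\lambda\le\gamma_n$. Then (2) reads $u^k_t=a_ku^k_{t-1}+(1-a_k)u^{k-1}_t$ with $|a_k|\le1-1/q$. Each level is a moving average of the previous one, with a delay of at most $q$ rounds, and the client undoes these averages by extrapolation.

Update (3) makes level $1$ an accelerated proximal point method, which contracts in about $\sqrt{\gamma/\mu}$ rounds. Balancing $q\approx\sqrt{\gamma/\mu}$ subject to $\gamma q^{J-1}\approx L$ gives $q\approx\kappa^{1/(J+1)}$. Only gradient differences enter (2), so the tables are insensitive to $G$.

**FedNIM+** builds the table in a frame that moves with the common momentum, which reduces the disagreement between the clients' tables. It takes $n=J-1$, a further parameter $\tau$, and
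$$v_t=\Delta x_t,\qquad u_t=\tau^2\big((1+2s)v_t-v_{t-1}\big),\qquad y_{t+1}=x_t+2\tau v_t.\tag{4}$$
The client uploads $x^+_{i,t}$, where
$$u^+_{i,t}=\frac1{\gamma_n}\Big[\sum_{l=1}^nc_lu^l_{i,t}-\frac\gamma\tau u_t-\nabla f_i(y_{t+1}+u_t)\Big],\qquad x^+_{i,t}=x_t+\frac{v_t+u^+_{i,t}/\tau^2}{1+2s}.\tag{5}$$

Both algorithms read only $x_t,\dots,x_{t-J}$. On $f_{\lambda,b}$ they are affine in $(b,w)$, with coefficients continuous in $\lambda$. Hence both are inertial rules.

## IV. Convergence Analysis

Fix $0<\mu<L$ and $0<\delta\le L-\mu$, and put $\kappa=L/\mu$ and $\chi=1+\delta/\mu$. An *instance* is any finite family of losses satisfying the following two assumptions.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** For all $x,y$, we have $\operatorname{avg}_i\|e_i(x)-e_i(y)\|^2\le\delta^2\|x-y\|^2$.

No bound on $G$ is assumed. A protocol is **exact with rate** $\rho<1$ if, on every instance:

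- iteration (1) has exactly one fixed point $w_*$, and $\pi(w_*)=x_*$;
- $\|w_t-w_*\|\le C'\rho^t\|w_0-w_*\|$ for all $t$ and all $w_0$ near $w_*$.

The constant $C'$ and the neighborhood may depend on the instance. Let $T^*_J$ be the infimum of $1/(1-\rho)$ over exact protocols with memory $J$. All proofs are in the Appendix.

**Theorem IV.1 (Lower bound).** *In every dimension, a protocol with memory $J\ge0$ that is exact with rate $\rho$ satisfies*
$$\frac{1+\rho}{1-\rho}\ge\max\big\{\kappa^{1/(J+1)},\ \sqrt\chi\big\}.\tag{6}$$
*If it is an inertial rule, then for every $G>0$ some two-client instance with heterogeneity $G$ has limiting local inconsistency at least $(1-\rho)^{2J+2}G^2/\mu^2$.*

For the usual linear rules, a faster rate forces a bias proportional to $G$.

**Proposition IV.2.** *Let $d=1$. Consider an inertial rule that, on $f_{\lambda,b}$, is affine in the history and returns $x-h(\lambda)(\lambda x+b)$ at the constant history $x$. Suppose that it converges with rate $\rho$ whenever all clients hold the same such loss with $\lambda\in[\mu,L]$, and that $\Theta:=(\frac{1+\rho}{1-\rho})^{J+1}\le\kappa/2$. Then for every $G>0$, on some two-client instance with heterogeneity $G$, its fixed point $x_\infty$ satisfies*
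$$|x_\infty-x_*|\ge\frac{G}{6\mu\Theta\lceil\Theta\mu/\delta\rceil}.$$

**Remark IV.1.** FedMIM with $K$ local steps of effective size $\eta$ has $h(\lambda)=(1-(1-\eta\lambda)^K)/\lambda$. The proof of Theorem IV.1 shows that exactness requires $h$ to be constant. For $K\ge2$, no choice of its momentum weights therefore makes FedMIM exact.

**Theorem IV.3 (FedNIM).** *Let $J\ge2$, $\gamma=\mu/s^2$ and $q=\theta/(2Js)$, where*
$$0<s\le\theta\min\Big\{\frac{1}{4J\kappa^{1/(J+1)}},\ \frac1{9^J\chi^2}\Big\}.\tag{7}$$

*(a) FedNIM is exact with rate $1-s/16$ and converges from every history. From a constant history,*
$$\|x_T-x_*\|^2\le C\,\frac\kappa s\,e^{-sT/8}\|x_0-x_*\|^2.\tag{8}$$
*Its limiting local inconsistency is $(2J/\theta)^{2J-2}s^{2J+2}G^2/\mu^2$.*

*(b) Suppose that the initial history is constant and that each round uses a fresh uniform sample of $S$ clients. Let $\hat x_T$ be the average of $x_1,\dots,x_T$ with weights proportional to $(1-s/8)^{-t}$. Then*
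$$\mathbb E\|\hat x_T-x_*\|^2\le C\,\frac\kappa s\,e^{-sT/8}\|x_0-x_*\|^2+C\,\frac{sG^2}{\mu^2S}.\tag{9}$$

**Remark IV.2.** For fixed $J$, tuning $s$ in (9) gives mean squared error $\varepsilon$ in $\tilde O\big(\kappa^{1/(J+1)}+\chi^2+G^2/(\mu^2S\varepsilon)\big)$ rounds. The sampling term has a linear speedup in $S$.

**Theorem IV.4 (FedNIM+).** *Let $J\ge3$, $n=J-1$, and*
$$q=2(\kappa/\chi)^{1/n},\qquad\tau=\frac{2nq}\theta,\qquad\gamma=\frac{3^n\chi\mu\tau}{\theta^2},\qquad s=\sqrt{\frac{\mu}{2\gamma\tau}}.$$
*Then FedNIM+ is exact with rate $1-s/16$, converges from every history, and satisfies (8) from a constant history. Moreover,*
$$1/s=O\big(J\,3^{J/2}\sqrt\chi\,(\kappa/\chi)^{1/(J-1)}\big).$$

**Theorem IV.5 (Finite local work).** *Theorems IV.3(a) and IV.4 remain true if each problem (2) is solved by $K\ge CJ\kappa\log(1/s)$ gradient steps of size $1/(L+\gamma_k)$, started at $u_{t-1}$.*

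Gradient descent with step $s/\mu$ and Nesterov's method with step $s^2/\mu$ are inertial rules with $J=0$ and $J=1$. They are exact with rate $1-s/2$ when the step is at most $1/L$ [24]. Their limiting inconsistency is $G^2$ times the squared step. Combining these facts with the theorems gives our main conclusion.

**Corollary IV.6.**

1. *For every $\delta>0$, $T_0^*\asymp\kappa$ and $T_1^*\asymp\sqrt\kappa$.*
2. *For every fixed $J$ and all $\chi\le\kappa^{1/(2J+2)}$,*
$$T^*_J\asymp\kappa^{1/(J+1)}.$$
3. *Fix $J$ and let $1/(1-\rho)\ge C_J(\kappa^{1/(J+1)}+\chi^2)$, where $C_J$ depends only on $J$. Among inertial rules that are exact with rate $\rho$, the smallest worst-case limiting inconsistency is of order $(1-\rho)^{2J+2}G^2/\mu^2$.*
4. *For all $\chi$, the choice $J=3+\lceil\sqrt{\log(\kappa/\chi)}\,\rceil$ gives*
$$\tfrac12\sqrt\chi\le T^*_J\le C\sqrt\chi\;e^{C\sqrt{\log(\kappa/\chi)}}.$$

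**Remark IV.3.** Time invariance is essential to the lower bound, since alternating gradient rounds with DANE rounds removes $\kappa$ from the rate. Smoothness prevents a protocol from hiding such a schedule in its state.

## V. Conclusion

Past global models are a quantifiable resource in federated learning. For similar clients, $J$ inertial steps reduce the round complexity to the $(J+1)$-th root of the condition number, and no smooth time-invariant use of the same memory does better. Each further step also improves the optimal local inconsistency by a factor of order $(1-\rho)^2$.

The exact order of $T_J^*$ for fixed $J\ge2$ and intermediate $\chi$ remains open. Our upper bounds assume strong convexity and exact local gradients, and some of their constants grow exponentially in $J$. We have not evaluated the algorithms experimentally.

## Appendix

### A. Preliminary Lemmas

For the upper bounds, put $Q=2nq$ and $\beta=3^nQ\delta/\gamma$. We use the conditions
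$$q\ge2,\qquad\gamma_n\ge L,\qquad sQ\le\theta,\qquad\beta\le\theta,\tag{10}$$
which are verified in Sections D and E. Constants $C$ below do not depend on $\theta$.

Extend the initial history by $x_t=x_{-J}$ for $t<-J$. The symbol $\mathcal I$ denotes any nonnegative quantity bounded by $C'\max_{0\le j\le J}\|x_{-j}-x_0\|$, where $C'$ depends only on the parameters. In particular, $\mathcal I=0$ for a constant history.

Fix a horizon $T$ and let $\omega=(1-s/8)^{-1}\le1+s/4$. For a sequence $a$, write
$$\|a\|_\omega^2=\mathbb E\sum_{t=1}^T\omega^t\|a_t\|^2,\qquad a^-_t=a_{t-1}.$$

**Lemma 1.** *We have $\|a^-\|_\omega\le\sqrt\omega(\|a\|_\omega+\|a_0\|)$. If $V_t\ge0$ and $(1+s/2)V_t\le V_{t-1}+b_t$ for real $b_t$, then*
$$\frac s4\,\mathbb E\sum_{t=1}^T\omega^tV_t\le2V_0+\mathbb E\sum_{t=1}^T\omega^tb_t.$$

*Proof:* Shift the summation index, and use $1+s/2-\omega\ge s/4$. ∎

**Lemma 2.** *Suppose that nonnegative sequences satisfy $\gamma_kp^k_t\le\sum_{l=2}^kc_l(p^l_{t-1}+a_t)$ for $2\le k\le n$. Then $\|p^k\|_\omega\le QB$, where $B=\|a\|_\omega+2\max_lp^l_0$.*

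*Proof:* Put $U_1=0$ and $U_k=\sum_{l=2}^kc_l(\sqrt\omega\|p^l\|_\omega+B)$. By Lemma 1, $\gamma_k\|p^k\|_\omega\le U_k$. Since $c_k=(1-1/q)\gamma_k$,
$$U_k\le U_{k-1}+\sqrt\omega(1-1/q)U_k+\gamma_kB.$$
As $\sqrt\omega\le1+1/Q$, we have $1-\sqrt\omega(1-1/q)\ge\frac1q(1-\frac1{2n})$. Dividing by $\gamma_{k-1}$ gives
$$\Big(1-\frac1{2n}\Big)\frac{U_k}{\gamma_k}\le\frac{U_{k-1}}{\gamma_{k-1}}+qB.$$
Finally, $(1-\frac1{2n})^n\ge\frac12$ yields $U_k/\gamma_k\le2nqB$. ∎

**Lemma 3.** *Let $\phi$ satisfy Assumption 1, and let $\Gamma$ bound the increments $\|\Delta u_t\|$ in the window read during one round. Every entry with $k<n$ built in that round satisfies*
$$\gamma_k\|u^k_t-u_{t-1}\|\le2^{n-k}\gamma_n\Gamma.$$
*If $\tilde u^k_t$ are the entries computed as in Theorem IV.5 and $E_k=\max_t\gamma_k\|\tilde u^k_t-u^k_t\|$, then $\sum_{k<n}E_k\le3^ne^{-K/\kappa}\gamma_n\Gamma$.*

*Proof:* Convexity gives, for all $a,b$,
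$$\|\nabla\phi(a)-\nabla\phi(b)+\gamma_k(a-b)\|\ge\gamma_k\|a-b\|.\tag{11}$$
Subtract $\gamma_ku_{t-1}$ from both sides of (2). The right side becomes
$$\gamma_n\Delta u_t-\sum_{k<l<n}c_l(u^l_{t-1}-u_{t-1}).$$
So $a_k=\max_t\gamma_k\|u^k_t-u_{t-1}\|$ obeys $a_k\le2\gamma_n\Gamma+\sum_{k<l<n}a_l$. Downward induction proves the first claim.

Let $\check u$ solve (2) with the approximate entries on its right side. Then $\gamma_k\|\check u-u^k_t\|\le\sum_{k<l<n}E_l$ by (11). Gradient descent gives $\|\tilde u^k_t-\check u\|\le e^{-K/\kappa}\|u_{t-1}-\check u\|$. Hence
$$E_k\le e^{-K/\kappa}2^{n-k}\gamma_n\Gamma+2\sum_{k<l<n}E_l.$$
The second claim follows from $\sum_{k<n}3^{k-1}2^{n-k}\le3^n$. ∎

### B. Key Lemmas

From now on $u^k_t$ denotes the table of the global loss $f$, which is used only in the analysis. Define
$$\bar u_t=\operatorname{avg}_iu^1_{i,t},\qquad z_t=y_t+u^1_t,\qquad z_{i,t}=y_t+u^1_{i,t},\qquad\bar z_t=y_t+\bar u_t,$$
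$$g_t=\operatorname{avg}_i\nabla f_i(z_{i,t}),\qquad\xi_{t+1}=\gamma_n\big(u_{t+1}-\operatorname{avg}_iu^+_{i,t}\big).$$
All tables here are the exact tables of the actual history. Thus $\xi$ records sampling or solver error, and it vanishes for the ideal algorithms.

To measure the disagreement between tables, put, for $k<n$,
$$d^k_{i,t}=u^k_{i,t}-u^k_t,\qquad\eta^k_{i,t}=\nabla f_i(y_t+u^k_{i,t})-\nabla f_i(y_t+u^k_t)+\gamma_kd^k_{i,t},$$
$$\Sigma^k_t=\sum_{l=k}^{n-1}\big(\operatorname{avg}_i\|\eta^l_{i,t}\|^2\big)^{1/2},\qquad D_t=\Sigma^1_t/\gamma.$$
By (11), $\gamma_k\|d^k_{i,t}\|\le\|\eta^k_{i,t}\|$, so $\|\bar z_t-z_t\|\le D_t$. By Lemma 3, all differences of table entries at a time $t\le0$, and hence $D_t$, are of size $\mathcal I$.

**Lemma 4.** *For $t\ge1$,*
$$g_t+\gamma\Big(\Delta\bar u_t-\frac{\Delta\bar u_{t-1}}{1+2s}\Big)=\xi_t\qquad\text{for FedNIM},\tag{12}$$
$$g_t+\gamma\Big(\Delta\bar u_t+\frac{u_{t-1}}\tau\Big)=\xi_t\qquad\text{for FedNIM+}.\tag{13}$$

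*Proof:* Averaging (2) with $k=1$ and $\phi=f_i$ gives
$$g_t-\nabla f(y_t+u_{t-1})+\gamma\bar u_t=\gamma_nu_t-\sum_{l\ge2}c_l\operatorname{avg}_iu^l_{i,t-1}.$$
Substitute $\gamma_nu_t=\gamma_n\operatorname{avg}_iu^+_{i,t-1}+\xi_t$ and use (3) or (5). The term $\nabla f(y_t+u_{t-1})$ and the sum over $l\ge2$ cancel. ∎

**Lemma 5.** *Under (10),*
$$\|u-u^1\|_\omega\le2Q\|\Delta\bar u\|_\omega+\mathcal I,\qquad\|D\|_\omega\le2\beta\|\Delta\bar u\|_\omega+\mathcal I.$$

*Proof:* Let $F=f(y_t+\cdot)$ and $p^k_t=\|u^k_t-u^1_t\|$. For $2\le k<n$, subtracting level $1$ of (2) from level $k$ gives
$$\nabla F(u^k_t)-\nabla F(u^1_t)+\gamma_k(u^k_t-u^1_t)=\sum_{l=2}^kc_l(u^l_{t-1}-u^1_t).$$
Level $1$ itself can be written as
$$\gamma_n(u_t-u^1_t)=\sum_{l=2}^nc_l(u^l_{t-1}-u^1_t)-\big[\nabla F(u_{t-1})-\nabla F(u^1_t)\big].$$
Apply (11) to the first identity. In the second, combine the bracket with the term $l=n$: the map $c_n\mathrm{Id}-\nabla F$ is $c_n$-Lipschitz by cocoercivity, because $c_n\ge L/2$. The hypothesis of Lemma 2 therefore holds with $a_t=\|\Delta u^1_t\|$, and
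$$\|p^k\|_\omega\le QB,\qquad B=\|\Delta u^1\|_\omega+2\max_lp_0^l.$$

Next, subtract (2) for $f$ from (2) for $f_i$:
$$\eta^k_{i,t}=e_i(y_t+u_{t-1})-e_i(y_t+u^k_t)-\sum_{k<l<n}c_ld^l_{i,t-1}.$$
Assumption 2 gives, with $\Sigma^n=0$,
$$\Sigma^k_t\le\Sigma^{k+1}_t+\Sigma^{k+1}_{t-1}+\delta\big(p^n_{t-1}+\|\Delta u^1_t\|+p^k_t\big).$$
Thus $\|\Sigma^k\|_\omega\le3\|\Sigma^{k+1}\|_\omega+4\delta QB+\mathcal I$, and so $\|D\|_\omega\le\beta B+\mathcal I$.

Finally, $\|u^1_t-\bar u_t\|\le D_t$ implies $B\le\|\Delta\bar u\|_\omega+3\|D\|_\omega+\mathcal I$. For $\beta\le1/6$ this gives $B\le2\|\Delta\bar u\|_\omega+\mathcal I$, and both claims follow. ∎

**Lemma 6.** *Let $\mu'\in[\mu/2,\mu]$, and suppose that sequences $Z_t,P_t,R_t$ satisfy*
$$\Delta\bar z_t=s(Z_t-\bar z_t)+P_t,\qquad\Delta Z_t=s(\bar z_t-Z_t)-\frac s{\mu'}g_t+R_t.\tag{14}$$
*Then $V_t=f(z_t)-f(x_*)+\frac{\mu'}2\|Z_t-x_*\|^2$ satisfies*
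$$(1+s)V_t+\frac{\mu'}2\|\Delta Z_t\|^2\le V_{t-1}+\langle g_t,P_t\rangle+\mu'\langle R_t,Z_t-x_*\rangle+2\|g_t\|(D_t+D_{t-1})+\gamma D_t^2.\tag{15}$$

*Proof:* Use strong convexity of $f_i$ at $z_{i,t}$, and then bound $f_i(z_{i,t})$ below by its tangent at $z_t$. For every $x$,
$$f_i(x)\ge f_i(z_t)+\langle\nabla f_i(z_{i,t}),x-z_t\rangle+\frac\mu2\|x-z_{i,t}\|^2-\langle\eta^1_{i,t}-\gamma d^1_{i,t},d^1_{i,t}\rangle.$$
The last inner product is at most $\|\eta^1_{i,t}\|^2/(4\gamma)$. Averaging gives
$$f(x)\ge f(z_t)+\langle g_t,x-z_t\rangle+\frac\mu2\|x-\bar z_t\|^2-\frac\gamma4D_t^2.$$

Add this inequality at $x=z_{t-1}$ to $s$ times the inequality at $x=x_*$. In the inner products, replace $z$ by $\bar z$ and use the first equation of (14). With $\varphi_t=f(z_t)-f(x_*)$, we get
$$(1+s)\varphi_t-\varphi_{t-1}+\frac{s\mu}2\|\bar z_t-x_*\|^2\le\langle g_t,s(Z_t-x_*)+P_t\rangle+2\|g_t\|(D_t+D_{t-1})+\gamma D_t^2.$$
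Now substitute $sg_t=\mu'[s(\bar z_t-Z_t)-\Delta Z_t+R_t]$ in $\langle sg_t,Z_t-x_*\rangle$, and use
$$2\langle\bar z_t-Z_t,Z_t-x_*\rangle\le\|\bar z_t-x_*\|^2-\|Z_t-x_*\|^2,$$
$$2\langle\Delta Z_t,Z_t-x_*\rangle=\|Z_t-x_*\|^2-\|Z_{t-1}-x_*\|^2+\|\Delta Z_t\|^2.$$
Since $\mu'\le\mu$, (15) follows. ∎

We write $W=\mathbb E\sum_{t=1}^T\omega^tV_t$. Strong convexity gives $\|z_t-x_*\|+\|Z_t-x_*\|\le C\sqrt{V_t/\mu}$. In both applications below, $z_0$ and $Z_0$ lie within $\mathcal I$ of $x_0$, so $V_0\le CL\|x_0-x_*\|^2+\mathcal I^2$.

### C. Proof of Theorem IV.1 and Proposition IV.2

Consider clients $f_{\lambda_i,b_i}$ with $\lambda_i\in[\mu,L]$ and $\max_i\lambda_i-\min_i\lambda_i\le\delta$. They form an instance. Let $\bar\lambda=\operatorname{avg}_i\lambda_i$, and let $m_*$ be the mean message at $w_*$. Subscripts on $\Phi,\pi,M$ denote derivatives at $(w_*,m_*)$, and bars denote client averages.

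*Step 1: a determinant identity.* The Jacobian of one round is $A=\Phi_w+\Phi_m\bar M_w$. Linearizing the rate bound at $w_*$ gives $\|A^t\|\le C'\rho^t$. Hence all eigenvalues of $A$ have modulus at most $\rho$, and $I-A$ is invertible.

By the implicit function theorem and uniqueness, $(w_*,m_*)$ is continuous in the instance and differentiable in the $b_i$. Adding a common vector $b$ to every $b_i$ moves $x_*$ by $-b/\bar\lambda$. Therefore
$$\pi_w(I-A)^{-1}\Phi_m\bar M_b=-I/\bar\lambda.$$
The map $\Psi(w,m)=(w-\Phi(w,m),\pi(w))$ has Jacobian
$$\Psi'=\begin{pmatrix}I-\Phi_w&-\Phi_m\\ \pi_w&0\end{pmatrix}.$$
Add the second block column, multiplied on the right by $\bar M_w$, to the first. A Schur complement then gives $\det\Psi'=\det(I-A)\det(\pi_w(I-A)^{-1}\Phi_m)$. Thus
$$\det(I-A)=(-\bar\lambda)^d\,\det\Psi'\,\det\bar M_b.\tag{16}$$
In particular, $\Psi'$ is invertible.

*Step 2: messages at rest cannot depend on curvature.* Restrict to instances with $\sum_ib_i=0$, so that $x_*=0$. Then $(w_*,m_*)$ is a zero of $\Psi$, and it is isolated by Step 1. By continuity, it is a locally constant function of the instance.

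For fixed $N$ these instances form a convex set, so the pair is constant on it. Identical clients give the same iteration for every $N$. Hence a single pair $(w^\circ,m^\circ)$ serves all these instances.

Put $Y(\lambda,b)=M(f_{\lambda,b},w^\circ)-m^\circ$. Then $\sum_iY(\lambda_i,b_i)=0$ on all these instances. Two clients give
$$Y(\lambda,b)=-Y(\lambda',-b)=Y(\lambda',b)\qquad\text{whenever }|\lambda-\lambda'|\le\delta.$$
Since $\delta>0$, $Y$ is independent of $\lambda$. Three clients show that it is additive in $b$, and it is continuous. So there is one matrix $H$ with
$$M(f_{\lambda,b},w^\circ)=m^\circ-Hb\qquad\text{for all }\lambda\in[\mu,L].$$
Now (16) becomes
$$\det(I-A)=c\,\bar\lambda^d,\qquad c=\det\Psi'(w^\circ,m^\circ)\det H\ne0,\tag{17}$$
with the same $c$ for all these instances.

*Step 3: dependence on $\kappa$.* The matrix $A$ has $(J+1)d$ eigenvalues. Apply (17) to the single client $f_{\mu,0}$ and to the single client $f_{L,0}$:
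$$(1-\rho)^{(J+1)d}\le|c|\mu^d,\qquad|c|L^d\le(1+\rho)^{(J+1)d}.$$
Dividing gives the first bound in (6).

*Step 4: dependence on $\chi$.* Mix the clients $f_{\mu,0}$ and $f_{\mu+\delta,0}$ in rational proportions. The Jacobian is an affine function $A(\bar\lambda)$, which we extend to all real $\bar\lambda$. Then (17) is a polynomial identity, so $A(0)$ has eigenvalue $1$.

The polynomial $\operatorname{tr}A(\bar\lambda)^t$ has degree at most $t$. By continuity, its modulus is at most $(J+1)d\rho^t$ on all of $[\mu,\chi\mu]$. Chebyshev's extremal inequality gives
$$|\operatorname{tr}A(0)^t|\le(J+1)d\,\Big(\rho\,\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^t.$$
If $\nu_j$ are the eigenvalues of $A(0)$, then $\sum_{t\ge0}z^t\operatorname{tr}A(0)^t=\sum_j(1-\nu_jz)^{-1}$. This function has a pole at $z=1$, so the series has radius of convergence at most $1$. Hence $\rho\ge\frac{\sqrt\chi-1}{\sqrt\chi+1}$, which is the second bound in (6).

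*Step 5: local inconsistency.* For an inertial rule, $\Phi_w$ is a nilpotent shift and $\pi_w(I-\Phi_w)^{-1}\Phi_m=I$. Thus $\det\Psi'=1$, and Step 3 gives
$$\|H\|\ge|\det H|^{1/d}\ge(1-\rho)^{J+1}/\mu.$$
Take the two clients $f_{\mu,\pm b}$, where $b$ is a top right singular vector of $H$ with norm $G$. Their limiting inconsistency is $\|H\|^2G^2$. This proves Theorem IV.1. ∎

*Proof of Proposition IV.2:* For identical clients, the characteristic polynomial is real and monic of degree $J+1$. Its roots have modulus at most $\rho$, and its value at $1$ is $\lambda h(\lambda)$. So
$$(1-\rho)^{J+1}\le\lambda h(\lambda)\le(1+\rho)^{J+1},$$
which gives $h(2\Theta\mu)\le h(\mu)/2$.

Split $[\mu,2\Theta\mu]$ into $k=\lceil\Theta\mu/\delta\rceil$ equal intervals, each of length at most $2\delta$. The endpoints $\lambda_1,\lambda_2$ of one of them satisfy $h_1/h_2\ge2^{1/k}$, where $h_j=h(\lambda_j)$. The clients $f_{\lambda_1,G}$ and $f_{\lambda_2,-G}$ form an instance with $x_*=0$, and
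$$|x_\infty|=G\,\frac{h_1-h_2}{h_1\lambda_1+h_2\lambda_2}\ge\frac G{2\Theta\mu}\tanh\frac{\ln2}{2k}\ge\frac G{6\Theta\mu k}.$$
The last step uses concavity of $\tanh$ on $[0,\infty)$ and $\tanh(\frac{\ln2}2)=\frac13$. ∎

### D. Proof of Theorem IV.3

Here $Q=\theta/s$ and $\gamma_n=\mu(\theta/(2J))^{J-1}s^{-(J+1)}$. Condition (7) gives $q\ge2$, $\gamma_n\ge L$ and $\beta\le3^J\theta\chi s\le\theta\sqrt s$. So (10) holds.

Put $Z_t=\bar z_t+\Delta\bar z_t/s$ and $\mu'=\mu/(1+2s)$. By (12), the equations (14) hold with $P_t=0$ and $R_t=s\xi_t/\mu'$.

We have $\|\Delta\bar z_t\|=s\|Z_t-\bar z_t\|\le C\sqrt{V_t/\gamma}+sD_t$. Lemma 5 then gives $\gamma\|\Delta\bar z\|_\omega^2\le CW+\mathcal I^2$. Applying Lemma 5 again, with $x_t=z_t+u_t-u^1_t$, yields
$$\mu\|\Delta\bar z\|_\omega^2+\gamma\|D\|_\omega^2\le C\theta sW+\mathcal I^2,\qquad\mu\|x-x_*\|_\omega^2\le CW+\mathcal I^2.\tag{18}$$

In (15), use
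$$g_t=\xi_t-\frac{\mu'}s(\Delta\bar z_t+\Delta Z_t),\qquad\frac{\mu'}s\le\sqrt{\mu\gamma},\qquad Z_t=Z_{t-1}+\Delta Z_t.$$
Young's inequality absorbs the terms containing $\Delta Z_t$ into the left side. This leaves
$$(1+s)V_t\le V_{t-1}+s\langle\xi_t,Z_{t-1}-x_*\rangle+C\Big(\mu\|\Delta\bar z_t\|^2+\gamma D_t^2+\gamma D_{t-1}^2+\frac{\|\xi_t\|^2}\gamma\Big).$$
Apply Lemma 1 and (18), and absorb the term $C\theta sW$:
$$W\le C\Big(\frac{V_0}s+\frac s\mu\|\xi\|_\omega^2+\Big|\mathbb E\sum_{t=1}^T\omega^t\langle\xi_t,Z_{t-1}-x_*\rangle\Big|\Big)+\mathcal I^2.\tag{19}$$

*Part (a).* The absolute value in (19) is at most $C\|\xi\|_\omega\sqrt{(W+V_0)/\mu}$. Young's inequality and (18) give
$$\|x^--x_*\|_\omega^2\le C\Big(\frac\kappa s\|x_0-x_*\|^2+\frac{\|\xi\|_\omega^2}{\mu^2}\Big)+\mathcal I^2.\tag{20}$$
Take $\xi=0$. Since the horizon is arbitrary, (20) proves (8). It also proves, for every history,
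$$\|x_t-x_*\|\le C'\omega^{-t/2}\max_{0\le j\le J}\|x_{-j}-x_*\|.$$
Thus the constant history $x_*$ is the only fixed point, and the rate is at most $\omega^{-1/2}\le1-s/16$.

At the fixed point all table entries equal $x_*$, so the upload is $x_*-\nabla f_i(x_*)/\gamma_n$. The inconsistency is $G^2/\gamma_n^2$, as claimed.

*Part (b).* Now $\mathcal I=0$ and $\xi_t$ has conditional mean zero, so the absolute value in (19) vanishes. By (3), $\xi_{t+1}$ is the sampling error of the mean of the vectors
$$\sum_{l<n}c_ld^l_{i,t}+\frac\gamma{1+2s}\Delta d^1_{i,t}-e_i(x_t).$$
Their root mean square is at most $2\gamma D_t+\gamma D_{t-1}+G+\delta\|x_t-x_*\|$.

Let $\Omega_T=\sum_{t=1}^T\omega^t$. Using (18) and $s\delta^2/\mu^2\le\theta$, we get
$$\frac s\mu\|\xi\|_\omega^2\le C\,\frac{sG^2}{\mu S}\,\Omega_T+C\theta(W+V_0).$$
Hence (19) gives $W\le C\big(V_0/s+sG^2\Omega_T/(\mu S)\big)$. By Jensen's inequality and (18),
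$$\mathbb E\|\hat x_T-x_*\|^2\le\frac{CW}{\mu\Omega_T}.$$
Since $\Omega_T\ge e^{sT/8}$, (9) follows. ∎

### E. Proof of Theorem IV.4

The parameters satisfy
$$Q=\theta\tau,\qquad s\tau=\frac{\theta}{\sqrt{2\cdot3^n\chi}}\le\theta,\qquad\beta\le\theta^3,\qquad\gamma_n\ge\chi\mu q^n\ge L.$$
This proves (10) and the stated order of $1/s$.

*Step 1: two-sequence form.* Put $\Lambda=\frac1{s\tau}-2\ge\frac1{2\theta}$ and $\zeta_{t+1}=x_t+\tau\Lambda v_t$. By (4),
$$\Delta v_t=u_t/\tau^2-2sv_t,\qquad s(\zeta_{t+1}-y_{t+1})=(1-4s\tau)v_t.$$
Consequently,
$$\Delta y_t=s(\zeta_t-y_t)+\frac2\tau u_{t-1},\qquad\Delta\zeta_t=s(y_t-\zeta_t)+\frac\Lambda\tau u_{t-1}.$$
Set $Z_t=\zeta_t+\Lambda\bar u_t$ and $\mu'=s\gamma/\Lambda=\mu/(2-4s\tau)$. Using (13) and $s(\Lambda-1)=1/\tau-3s$, we obtain (14) with
$$P_t=\frac{\xi_t-g_t}\gamma+\frac{u_{t-1}-\bar u_t}\tau+3s\bar u_t,\qquad R_t=\Big(\frac1\tau-3s\Big)\bar u_t+\frac\Lambda\gamma\xi_t.$$

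*Step 2: the errors are small relative to the gradient.* Put $\mathcal G=(\|g\|_\omega+\|\xi\|_\omega)/\gamma$ and $a_t=u_t-\bar u_t$. Lemma 5 gives $\|a^-\|_\omega/\tau\le C\theta\|\Delta\bar u\|_\omega+\mathcal I$. Equation (13) reads
$$\bar u_t=\Big(1-\frac1\tau\Big)\bar u_{t-1}+\frac{\xi_t-g_t}\gamma-\frac{a_{t-1}}\tau.$$
Since $\sqrt\omega(1-1/\tau)\le1-\frac1{2\tau}$, it implies
$$\frac{\|\bar u\|_\omega}\tau\le2\mathcal G+C\theta\|\Delta\bar u\|_\omega+\mathcal I,\qquad\|\Delta\bar u\|_\omega\le\mathcal G+\frac{2\|\bar u\|_\omega}\tau+C\theta\|\Delta\bar u\|_\omega+\mathcal I.$$
For small $\theta$, therefore,
$$\|\Delta\bar u\|_\omega+\|\bar u\|_\omega/\tau\le C\mathcal G+\mathcal I.\tag{21}$$
Using $u_{t-1}-\bar u_t=a_{t-1}-\Delta\bar u_t$ and Lemma 5, we conclude that
$$\|P+g/\gamma\|_\omega+\|D\|_\omega+\|D^-\|_\omega\le C\theta\mathcal G+\|\xi\|_\omega/\gamma+\mathcal I.\tag{22}$$

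*Step 3: descent.* We have $\mu'\langle R_t,Z_t-x_*\rangle\le\frac s2V_t+\frac\gamma\Lambda\|R_t\|^2$. Young's inequality in (15) gives
$$\Big(1+\frac s2\Big)V_t\le V_{t-1}-\frac{\|g_t\|^2}{2\gamma}+C\gamma\Big(\Big\|P_t+\frac{g_t}\gamma\Big\|^2+D_t^2+D_{t-1}^2+\frac{\|\bar u_t\|^2}{\Lambda\tau^2}\Big)+\frac{2\Lambda}\gamma\|\xi_t\|^2.$$
Apply Lemma 1, (21) and (22), together with $1/\Lambda\le2\theta$ and $\Lambda/\gamma\le2s/\mu$. After absorbing $C\theta\|g\|_\omega^2/\gamma$, we get
$$sW+\frac{\|g\|_\omega^2}\gamma\le C\Big(V_0+\frac s\mu\|\xi\|_\omega^2\Big)+\mathcal I^2.\tag{23}$$

*Step 4: the global model.* We have
$$x_{t-1}=y_t-\frac2{\Lambda-2}(\zeta_t-y_t),\qquad y_t=\bar z_t-\bar u_t,\qquad\zeta_t=Z_t-\Lambda\bar u_t.$$
Thus $\|x_{t-1}-x_*\|\le C(\sqrt{V_t/\mu}+D_t+\|\bar u_t\|)$. By (21) and (22),
$$\|x^--x_*\|_\omega^2\le C\big(W/\mu+\tau^2\mathcal G^2\big)+\mathcal I^2.$$
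The parameters satisfy $\tau^2/\gamma\le1/(s\mu)$ and $\tau/\gamma\le1/\mu$. So (23) shows that (20) holds for FedNIM+ as well. The theorem follows as in Section D. ∎

### F. Proof of Theorem IV.5

Inequality (20) was proved for arbitrary $\xi$ and for both algorithms. In both, $\gamma_n\le\mu s^{-(J+1)}$. In round $t$, Lemma 3 applies with
$$\Gamma\le Cs^{-2}\max_{0\le j\le J}\|x_{t-j}-x_*\|.$$
By (3) or (5), it gives $\|\xi_{t+1}\|\le3^{n+1}e^{-K/\kappa}\gamma_n\Gamma$. Since $\omega^J\le C$,
$$\frac{\|\xi\|_\omega}\mu\le CJ3^Js^{-(J+3)}e^{-K/\kappa}\Big(\|x^--x_*\|_\omega+\max_{0\le j\le J}\|x_{-j}-x_*\|\Big).$$
For $K\ge CJ\kappa\log(1/s)$, the prefactor is at most $s\le\theta$. The term $\|\xi\|_\omega^2/\mu^2$ in (20) is then absorbed, and the convergence claims follow as before.

At a constant history, each local solver starts at its exact solution. The limiting inconsistency is therefore unchanged. ∎
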